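# Private Signals for Epidemic Containment on Heterogeneous Networks: What Can Be Guaranteed in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precautions against an epidemic are a local public good, and free riding can use up the whole benefit of having careful contacts. Pathak and Kulkarni studied public announcements in this setting and left private signals open. We determine the sequences of networks on which private signals *contain* the epidemic, meaning that the probability that a random individual is safe tends to one. We assume that the government knows the network and commits to its policy, and that safety is a smooth, increasing, strictly concave function of neighbourhood effort with limit one. We also assume that effort is individually worthwhile in some state and strictly not worthwhile in another.

Our first result is that, on every network, a constant-rate random sample of the efforts in any equilibrium can be guaranteed in all equilibria of a three-message policy. Our main result is that containment is possible in some equilibrium if and only if it can be guaranteed in every equilibrium, and that this happens exactly when certain weighted independence numbers, taken per capita, diverge. Welfare then tends to the first best. The criterion holds for all regular networks with growing degree and vanishing clustering, and for their heterogeneous analogues. On regular networks, no public or anonymous policy can guarantee containment.

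## 1 Introduction

A government that can reach people through their phones need not tell everyone the same thing. It is natural to ask whether this freedom only refines what broadcasts achieve, or whether it can make almost everyone safe without mandates or payments.

Pathak and Kulkarni [1] model precautions as the networked public good of Bramoullé and Kranton [2]. After a public announcement, individuals play a game with many equilibria. An *optimistic* government counts on the best of them and a *pessimistic* government prepares for the worst. The pessimistic outlook is bleak. On a regular network, every announcement is followed by an equilibrium in which each individual is exactly as safe as she would be with no contacts at all. The authors close by asking for a systematic analysis of personalized signals.

Private signals make the problem harder in two ways. Individuals become uncertain about their neighbours' efforts, so the curvature of the benefit function matters and the linear complementarity description of equilibria used in [1] is lost. The signals also act as correlating devices and may create new bad equilibria. Since efforts are substitutes, a general network need not have a smallest equilibrium on which to base the analysis.

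In this paper we *characterize the networks on which private signals can contain the epidemic, for both attitudes of the government*. Our standing assumption is that there is a severe state, in which an isolated individual would take precautions, and a mild state, in which she strictly prefers not to. This is the regime of Example 2 of [1], and it is the strict opposite of Assumption 2 of that paper. We show that the main result is false under the latter.

Our first finding is that pessimism costs only constant factors. Whatever the network, a random sample of the efforts made in any equilibrium can be secured in all equilibria of another policy. In particular, the guaranteed aggregate effort has the order of the independence number.

Our main finding is a criterion for containment that involves only the network and is the same for both attitudes. It requires that every group making up a fixed fraction of the population can be covered many times over, on average, by an independent set. When it holds, almost everyone is safe in every equilibrium while per capita effort vanishes. On complete bipartite networks, no equilibrium of any public policy comes close to this.

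Finally, on networks where every individual can be covered many times, our bounds do not depend on how unlikely the mild state is. An arbitrarily small doubt about the epidemic then overturns the pessimistic conclusion of [1].

### 1.1 Related works

The closest work is [1], which builds on Bayesian persuasion [3] and on the equilibrium comparisons of Pandit and Kulkarni [4]. Public disclosure during an epidemic is also studied in [5]. That private correlated messages can improve on all Nash equilibria goes back to Aumann [6]. Bergemann and Morris [7] describe the outcomes available to an optimistic designer.

Our pessimistic results use iterated dominance starting from types with a dominant action. This technique is due to Rubinstein [8], Carlsson and van Damme [9], and Kajii and Morris [10]. It was brought to information design in, among other papers, [11, 12, 13]. Hoshino [12] implements action profiles that satisfy a risk-dominance condition. Morris, Oyama and Takahashi [13] characterize implementation in binary-action supermodular games, and Farhadi and Chli [14] develop that theory on networks with complementarities. For negative externalities, Koessler, Scarsini and Tomala [15] obtain full implementation in nonatomic games with a concave potential. None of these results covers our game, which has continuous actions, substitutes on an arbitrary graph and, in general, no exact potential.

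On the combinatorial side we borrow the random-order argument of Caro and Wei [16], the sampling argument of Ajtai, Komlós and Szemerédi [17], and the bounds of Shearer [18] and Martinsson and Steiner [19].

### 1.2 Organization of the paper

Section 2 collects background and Section 3 gives the model. Section 4 states the results and illustrates them, and Section 5 discusses their implications. All proofs are in Appendix A.

## 2 Preliminaries and notation

### 2.1 Public goods game on networks

Let $G=(V,E)$ be a graph with $n$ vertices. Write $N_k$ for the set of neighbours of $k$, and $N[k]=N_k\cup\{k\}$. Individual $k$ exerts effort $x_k\ge0$ and receives $b(\mathcal E_k)-cx_k$, where $c>0$ and
$$\mathcal E_k=\sum_{j\in N[k]}x_j$$
is her *protection*. The *unilateral effort* $e^*$ maximizes $b(z)-cz$ over $z\ge 0$. The best response of $k$ is to raise her protection to $e^*$ if it falls short, and otherwise to do nothing [2].

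The largest aggregate effort in equilibrium is $\alpha(G)e^*$, where $\alpha(G)$ is the independence number [4]. The smallest is written $m(G)e^*$ in [1]. On a $d$-regular graph, $m(G)=n/(d+1)$: sum the inequalities $\mathcal E_k\ge e^*$, and note that $x_k\equiv e^*/(d+1)$ is an equilibrium.

### 2.2 Independent sets and coverage

For $U\subseteq V$ and $0<\varepsilon\le1$, define
$$\alpha_U(G)=\max_{I\text{ independent}}\ \sum_{k\in U}|N[k]\cap I|,\qquad \Gamma_\varepsilon(G)=\min_{|U|\ge\varepsilon n}\frac{\alpha_U(G)}{n}.$$
Thus $\alpha_U$ is the independence number when vertex $i$ has weight $|N[i]\cap U|$. The case $U=V$ appears in Theorem 1(4) of [1], in a limit where benefits become linear. Note that $\Gamma_\varepsilon$ is nondecreasing in $\varepsilon$.

For a random independent set $I$, write $p_k=\mathbb P(k\in I)$. We call $\lambda_k=\sum_{j\in N[k]}p_j$ the *coverage* of $k$.

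**Lemma 1.** Let $f(z)=(z\ln z-z+1)/(z-1)^2$, extended continuously to $[0,\infty)$. This function is decreasing, and $f(z)\sim(\ln z)/z$ as $z\to\infty$. Let $G$ be triangle-free.

1. [18] If $G$ has average degree $d$, then $\alpha(G)\ge nf(d)$.
2. [19, Theorem 2.1] There is a random independent set with $p_k\ge f(|N_k|)$ for all $k$.

## 3 Model

### 3.1 Setting

The infection level $\theta$ is drawn from a finite set $\Theta$ according to a prior $\mu$ with full support. An individual with protection $z$ is safe with probability $b(z;\theta)$. Everyone knows the network and the prior, but individuals do not observe $\theta$.

The government commits to a *policy*. This consists of a finite message set for each individual and a joint law of the messages $(t_k)_{k\in V}$ in each state. Individual $k$ sees only $t_k$. A policy is *public* if all messages coincide. It is *anonymous* if, in each state, their joint law is invariant under all permutations of the individuals.

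### 3.2 Epidemic game with private signals

A strategy of $k$ assigns an effort $x_k(t_k)$ to each message of positive probability. Write $X_k=x_k(t_k)$ for the resulting random effort.

**Definition 1 (Equilibrium).** A strategy profile is an equilibrium if each $x_k(t_k)$ maximizes $\mathbb E[b(\mathcal E_k;\theta)-cX_k\mid t_k]$, given the other strategies.

Under the assumptions below, best responses are unique, bounded and continuous. Hence there is no need for mixed strategies, and equilibria exist by Brouwer's theorem.

The two objectives of [1] are the *aggregate effort* $T$ and the probability that a random individual is safe. We work with the complement of the latter, the *risk* $R$:
$$T=\sum_k\mathbb E X_k,\qquad R=1-\frac1n\sum_k\mathbb E\,b(\mathcal E_k;\theta).$$
Per capita welfare is $1-R-cT/n$, which never exceeds one.

**Definition 2 (Optimistic and pessimistic values).** With $\pi$ ranging over policies and $x$ over the equilibria of $\pi$,
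$$R^{\rm opt}=\inf_\pi\min_xR,\quad R^{\rm pes}=\inf_\pi\max_xR,\quad T^{\rm opt}=\sup_\pi\max_xT,\quad T^{\rm pes}=\sup_\pi\min_xT.$$

## 4 Results

The following assumptions hold throughout, except where we say otherwise.

**Assumption A.** Each $b(\cdot;\theta):[0,\infty)\to[0,1]$ is continuously differentiable, increasing and strictly concave, and tends to one at infinity.

**Assumption B.** There are a severe state $h$ and a mild state $o$ with $b'(0;o)<c<b'(0;h)$.

Let $r(z)=1-\max_\theta b(z;\theta)$, which is positive and decreasing. Let $\bar e$ be the largest unilateral effort over all states.

### 4.1 Structural characterisation of what can be guaranteed

A *$\delta$-sample* of a random effort vector $X$ is a random set obtained in two steps. First draw a vector with the law of $X$. Then include each $k$ independently with probability $\delta X_k$.

**Theorem 1 (Pessimism costs only constant factors).** There are $a,\delta,C>0$, depending only on $b$, $c$ and $\mu$, such that the following hold on every network.

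1. (Guaranteeing a sample) Let $X$ be the effort vector in any equilibrium of any policy. There is a policy with three messages per individual, in which the government draws a $\delta$-sample $S$ of $X$ independently of the state, such that in every equilibrium each member of $S$ exerts effort at least $a$.
2. (Aggregate effort) $\alpha(G)/C\le T^{\rm pes}\le T^{\rm opt}\le C\alpha(G)$.

Part 1 concerns the joint law of all efforts, so one policy serves every objective that is increasing in efforts. Part 2 replaces the constant $m(G)$ of [1] by a fixed multiple of $\alpha(G)$. On a star these two numbers are $1$ and $n-1$.

The proof rests on the following device. In a rare event inside the severe state, the government alerts many individuals, most of whom have no alerted neighbour. It gives everyone else the message they usually get in the mild state, so they do nothing. At all other times it alerts a much thinner set, whose members we call *sentinels*.

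Being alerted is then strong evidence of the rare event. An alerted individual therefore believes that she is probably on her own, and she acts. In fact the rare event has usually not occurred, and a neighbourhood may contain many sentinels, each working as if she were alone.

### 4.2 Networks on which the epidemic can be contained

**Theorem 2 (Containment criterion).** For any sequence of networks, the following are equivalent.

1. (Optimistic government) $R^{\rm opt}\to0$.
2. (Pessimistic government) $R^{\rm pes}\to0$.
3. (First best) There are policies under which per capita welfare in the worst equilibrium tends to one.
4. (Network criterion) $\Gamma_\varepsilon\to\infty$ for every $\varepsilon\in(0,1]$.

More precisely, there are $C,\varepsilon_*>0$ and a decreasing function $\psi$ tending to zero, all depending only on $b$, $c$ and $\mu$, such that on every network and for all $0<\varepsilon\le\varepsilon_*$,
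$$\frac\varepsilon2\,r\!\left(\frac{C\,\Gamma_\varepsilon}{\varepsilon}\right)\ \le\ R^{\rm opt}\ \le\ R^{\rm pes}\ \le\ 5\varepsilon+\psi\!\left(\frac{\varepsilon^2\Gamma_\varepsilon}{2}\right).\tag{1}$$

Condition 4 does not mention the benefit function, the cost or the prior. It also does not ask for a single independent set that covers almost everyone many times. A complete bipartite graph with equal sides has no such set, yet it satisfies the criterion as it grows.

For the lower bound, we round an arbitrary equilibrium to a random independent set. For the upper bound, the minimax theorem turns condition 4 into a random independent set with large coverage almost everywhere, and we use its marginals as rates for drawing sentinels.

**Corollary 1 (Classes of networks).** Consider a sequence of networks with average degree $d$.

1. (Low clustering) Suppose that $d\to\infty$ and that there are $o(nd^2)$ triangles. Suppose also that the degree of a uniformly chosen vertex, divided by $d$, converges in distribution to a strictly positive random variable of mean one. Then containment can be guaranteed.
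2. (Symmetric networks) If the networks are vertex-transitive, containment can be guaranteed if and only if $\alpha(G)/m(G)\to\infty$.
3. (Obstructions) Containment is impossible in any equilibrium if $d$ is bounded. It is also impossible if independent subsets of neighbourhoods have bounded size, as in unit disk graphs.

Part 1 includes every sequence of regular networks with growing degree and vanishing clustering coefficient. It also allows heavy-tailed degree distributions.

### 4.3 A rare mild state, exact selection, and necessity of the hypotheses

The constants above deteriorate as $\mu(o)\to0$. This dependence can be removed when every individual is well covered.

**Theorem 3 (An arbitrarily small doubt suffices).** There are $K_0$, $C_0$ and a decreasing function $\psi$ tending to zero, depending only on $b$ and $c$, with the following property. Suppose that $G$ has a random independent set with $\lambda_k\ge K\ge K_0$ for all $k$. Then, however small $\mu(o)>0$ is,
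$$R^{\rm pes}\le C_0\varepsilon+\psi(\varepsilon K)\qquad\text{for all }0<\varepsilon\le\mu(h)/C_0.$$

By Lemma 1, this applies to all triangle-free $d$-regular networks of large degree, with $K\sim\ln d$. In the proof, sentinels take over the role of the mild state. An individual who expects many sentinels around her stops working, which allows a more likely event to be used for recruiting further sentinels.

The same idea gives an exact result for aggregate effort. Call an independent set *$K$-dominating* if every vertex outside it has at least $K$ neighbours in it. Let $v^*$ be the largest expected unilateral effort attainable by a public policy. By [1], the optimistic and pessimistic values of aggregate effort under public policies are $\alpha(G)v^*$ and $m(G)v^*$.

**Theorem 4 (Exact selection).** There is $K_1$, depending only on $b$, $c$ and $\mu$, such that if $G$ has a $K_1$-dominating maximum independent set, then $T^{\rm pes}\ge\alpha(G)v^*$. The value $\alpha(G)v^*$ is approached by policies that have a unique equilibrium.

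This covers regular bipartite networks of degree at least $K_1$. It also covers any network in which each vertex has been replaced by $K_1$ non-adjacent copies.

**Proposition 1 (What cannot be dispensed with).** Let $G$ be $d$-regular.

1. (Privacy) Every public policy has an equilibrium with $R\ge r(\bar e)$. On the complete bipartite graph $K_{d,d}$, every equilibrium of every public policy has $R\ge r(\bar e)/2$.
2. (Use of the network) Every anonymous policy has an equilibrium whose risk is at least a positive constant depending only on $b$ and $c$.
3. (The mild state) Replace Assumption B by the assumption that $b'(0;\theta)>c$ for all $\theta$. If $G$ is bipartite and $d$ is large enough, then $R^{\rm pes}\ge r(\bar e)/2$.

Part 3 and Theorem 3 together exhibit a discontinuity. Take the two-state model of [1], with its Assumption 2, on regular bipartite networks of growing degree. No policy guarantees containment. After adding a mild state of any positive probability, even one that vanishes along the sequence, some policy does.

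### 4.4 Illustration of main results

As in [1], let $b(z;\theta)=1-H_\theta e^{-z}$ with $0<H_\theta\le1$. Assumption B reads $H_o<c<H_h$. Write $H_-=\min_\theta H_\theta$.

**Example 1 (All networks).** Let $\kappa=\delta(1-e^{-a})$, which is less than one for the constants in our proof. For the sample in Theorem 1,
$$\mathbb E\,e^{-a|S\cap N[k]|}=\mathbb E\prod_{j\in N[k]}(1-\kappa X_j)\le\mathbb E\,e^{-\kappa\mathcal E_k}.$$
Averaging over $k$ and applying Jensen's inequality gives
$$R^{\rm opt}\le R^{\rm pes}\le(R^{\rm opt}/H_-)^{\kappa}.$$
So the best and the guaranteed risks are polynomially related, uniformly over all networks.

**Example 2 (Regular bipartite networks).** Choosing one side at random gives $\lambda_k=(d+1)/2$. For exponential benefits, the function $\psi$ in (3) below decays exponentially. Theorem 3, with $\varepsilon$ a suitable multiple of $(\ln d)/d$, therefore gives $R^{\rm pes}=O((\ln d)/d)$. By Lemma 3(2), the per capita welfare loss has the same bound.

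Conversely, Jensen's inequality shows that any rule for choosing efforts, in equilibrium or not, loses at least
$$cT/n+H_-e^{-(d+1)T/n}=\Omega((\ln d)/d).$$
Using Lemma 3(2) again, both $R^{\rm opt}$ and $R^{\rm pes}$ are $\Theta((\ln d)/d)$. In its worst equilibrium, a private policy thus matches, up to a constant factor, the loss of a planner who dictates all efforts. The worst-equilibrium loss of a public policy does not decrease to zero at all.

## 5 Discussion and Conclusion

### 5.1 Policy implications

The decomposition in [1] suggests that information design and network design can be carried out separately. With private signals they cannot. Proposition 1 shows that, on regular networks, a policy that ignores who is who cannot guarantee containment. What the government needs from the network is a random independent set with large coverage. For a fixed degree, the obstacle is clustering: sentinels can be recruited only if there is an event in which many of them are plausibly on their own.

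### 5.2 Robustness and limits of the results

The guarantees in Theorems 1–3 use only successive elimination of efforts that cannot be best responses. They do not require individuals to coordinate on an equilibrium. They do require commitment, and they require that individuals do not share their messages. The policies also reassure people in the severe state with small probability. Safety is the reduced-form function of [1], and transmission over time is not modelled.

We have not determined the exact optimal values on a given finite network, and our constants are not optimized. We also have no characterization of containment when Assumption B fails.

### 5.3 Conclusions

Given a severe and a mild state, private signals contain the epidemic in every equilibrium exactly when they can do so in some equilibrium, and a condition on independent sets decides which case holds. Under that condition, information alone brings per capita welfare to the first best in the limit.

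## Appendix A Analysis and proofs of results

### A.1 Preliminary analysis

By concavity, a profile is an equilibrium if and only if, for all $k$ and $t_k$,
$$\mathbb E[b'(\mathcal E_k;\theta)\mid t_k]\le c,\quad\text{with equality if }x_k(t_k)>0.\tag{2}$$

Let $\beta(z)=\max_\theta b'(z;\theta)$. This function is continuous and strictly decreasing. It tends to zero because $b$ is bounded, and $\beta(\bar e)=c$. Define $M$ by $\beta(M)=c/2$, and put $\rho=c/(2\beta(0))$.

Fix $a>0$ and $q\in(0,1)$ with $q\,b'(a;h)>c$, and put $\gamma=(1-q)/2$. Then $a<\bar e<M$. Finally, let
$$\psi(z)=1-\min_\theta b\!\left(\frac{a\gamma z}{2};\theta\right)+e^{-\gamma z/8},\qquad \varepsilon_*=\min\left\{\mu(h),\ \frac{\mu(o)\,(c-b'(0;o))}{4\beta(0)}\right\}.\tag{3}$$
Of these quantities, only $\varepsilon_*$ depends on the prior. We write $Z_k=\mathcal E_k-X_k$ for the total effort of the neighbours of $k$.

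**Lemma 2 (Incentives).** The following hold in every equilibrium of every policy.

1. $X_k\le\bar e$, and $\mathbb E[X_k\mathbf 1\{\mathcal E_k\le M\}]\ge\rho\,\mathbb EX_k$.
2. If $\mathbb P(\theta=h,\ Z_k=0\mid t_k)\ge q$, then $x_k(t_k)>a$.
3. If $\mathbb P(Z_k<M\mid t_k)<\rho$, then $x_k(t_k)=0$.
4. If $\beta(0)\,\mathbb P(t_k,\theta\ne o)<(c-b'(0;o))\,\mathbb P(t_k,\theta=o)$, then $x_k(t_k)=0$. In particular, this holds if $\mathbb P(t_k,\theta\ne o)\le\varepsilon_*$ and $\mathbb P(t_k,\theta=o)\ge\mu(o)/2$.

*Proof.*

1. Suppose $x_k(t_k)>0$. Then (2) gives $c\le\beta(x_k(t_k))$, so $x_k(t_k)\le\bar e$. It also gives $c\le\beta(0)\,\mathbb P(\mathcal E_k\le M\mid t_k)+c/2$, so this conditional probability is at least $\rho$. Multiply by $x_k(t_k)$ and average.
2. If $x_k(t_k)\le a$, the left side of (2) is at least $q\,b'(a;h)>c$.
3. The left side of (2) is less than $\beta(0)\rho+c/2=c$.
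4. The conditional expectation of $b'(0;\theta)-c$ is negative, and $b'(\mathcal E_k;\theta)\le b'(0;\theta)$. ∎

**Lemma 3 (Bounds on effort).** Consider any equilibrium of any policy.

1. There is a random independent set with $\mathbb EX_k\le(M/\rho)\,p_k$ for all $k$.
2. $T/n\le\bar eR/(\rho\,r(M))$.

*Proof.*

1. Given $X$, give each $k$ with $X_k>0$ an independent exponential clock of rate $X_k$. Let $I$ be the set of individuals whose clock rings before that of any neighbour. This set is independent. If $X_k>0$, then
$$\mathbb P(k\in I\mid X)=X_k/\mathcal E_k\ge X_k\mathbf 1\{\mathcal E_k\le M\}/M.$$
Take expectations and use Lemma 2(1).
2. The risk of $k$ is at least $r(M)\,\mathbb P(\mathcal E_k\le M)$. By Lemma 2(1), $\mathbb P(\mathcal E_k\le M)\ge\rho\,\mathbb EX_k/\bar e$. Average over $k$. ∎

In the constructions below, an *event in state $h$* is a subset of $\{\theta=h\}$ determined by an auxiliary lottery. All random sets are drawn independently of the state and of this lottery.

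Given an event $D$ in state $h$ and random sets $A$ and $S$, the *three-message policy* $(D,A,S)$ is defined as follows.

| Event | Told "alert" | Message to all others |
|---|---|---|
| $D$ | $A$ | "calm" |
| $\theta=o$ | $S$ | "calm" |
| otherwise | $S$ | "neutral" |

Suppose that $\mathbb P(D)\le\varepsilon_*$ and that $\mathbb P(k\in S)\le1/2$ for all $k$. Then, by Lemma 2(4), an individual told "calm" exerts no effort in any equilibrium.

**Lemma 4 (Sentinels).** Let $I$ be a random independent set, and let $0<\varepsilon\le\varepsilon_*$. There is a policy under which every equilibrium has
$$R\le\varepsilon+\frac1n\sum_k\psi(\varepsilon\lambda_k)\qquad\text{and}\qquad T\ge a\varepsilon\,\mathbb E|I|.$$

*Proof.* Let $S$ contain each $k$ independently with probability $\gamma\varepsilon p_k\le 1/2$. Use the policy $(D,I,S)$ with $\mathbb P(D)=\varepsilon$.

Individual $k$ is alerted in $D$ with probability $\varepsilon p_k$, and in that case all her neighbours are calm. She is alerted outside $D$ with probability at most $\gamma\varepsilon p_k$. Since $1/(1+\gamma)\ge q$, Lemma 2(2) shows that she exerts at least $a$ whenever she is alerted. The event $D$ alone now gives the bound on $T$.

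Outside $D$ we have $\mathcal E_k\ge a|S\cap N[k]|$. The count $|S\cap N[k]|$ is a sum of independent indicators with mean $\gamma\varepsilon\lambda_k$. By the Chernoff bound, it falls below half its mean with probability at most $e^{-\gamma\varepsilon\lambda_k/8}$. Hence the risk of $k$ is at most $\varepsilon+\psi(\varepsilon\lambda_k)$. ∎

### A.2 Proof of Theorem 1

1. Put $\eta=\gamma/M$ and $\delta=\varepsilon_*\eta\rho\gamma$. Then $\delta\le\eta$ and $\eta\bar e<1/2$.

   The government draws a copy of $X$ independently of the state. In this proof, $X$ and $\mathcal E_k$ refer to that copy. It also draws independent uniform variables $U_k$ on $[0,1]$, and sets
$$S=\{k:U_k<\delta X_k\},\qquad A=S\cup\{k:\mathcal E_k\le M,\ U_k<\eta X_k\}.$$
It uses the policy $(D,A,S)$ with $\mathbb P(D)=\varepsilon_*$. The set $S$ is a $\delta$-sample of $X$, its members are always alerted, and calm individuals exert no effort.

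   Let $m_k=\mathbb E[X_k\mathbf 1\{\mathcal E_k\le M\}]$. By Lemma 2(1),
$$\mathbb P(k\text{ is alerted})\le\delta\,\mathbb EX_k+\varepsilon_*\eta\,m_k\le(1+\gamma)\,\varepsilon_*\eta\,m_k.$$
If $m_k=0$, then $k$ is never alerted. Otherwise, consider the event
$$F_k=D\cap\{\mathcal E_k\le M,\ U_k<\eta X_k,\ U_j\ge\eta X_j\text{ for all }j\in N_k\}.$$
On $F_k$, the state is $h$, individual $k$ is alerted, and all her neighbours are calm. Given $X$ with $\mathcal E_k\le M$, a union bound shows that the condition on the neighbours holds with probability at least $1-\eta M=1-\gamma$. Therefore $\mathbb P(F_k)\ge(1-\gamma)\,\varepsilon_*\eta\,m_k$, and
$$\mathbb P(F_k\mid k\text{ is alerted})\ge\frac{1-\gamma}{1+\gamma}\ge1-2\gamma=q.$$
By Lemma 2(2), every alerted individual exerts at least $a$ in every equilibrium.

2. Lemma 3(1) gives $T^{\rm opt}\le(M/\rho)\,\alpha(G)$. Lemma 4, applied to a maximum independent set, gives $T^{\rm pes}\ge a\varepsilon_*\alpha(G)$. ∎

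### A.3 Proof of Theorem 2

*Lower bound.* Let $0<\varepsilon\le1$, and let $U$ attain the minimum defining $\Gamma_\varepsilon$. By Lemma 3(1), every equilibrium of every policy satisfies
$$\sum_{k\in U}\mathbb E\,\mathcal E_k\le\frac M\rho\sum_{k\in U}\lambda_k\le\frac M\rho\,\alpha_U(G)=\frac M\rho\,\Gamma_\varepsilon n.$$
So a uniformly chosen member of $U$ has expected protection at most $M\Gamma_\varepsilon/(\rho\varepsilon)$. By Markov's inequality, her protection is at most twice this amount with probability at least $1/2$. Since $|U|\ge\varepsilon n$,
$$R\ge\frac\varepsilon2\,r\!\left(\frac{2M\,\Gamma_\varepsilon}{\rho\,\varepsilon}\right).\tag{4}$$

*Upper bound.* Let $\varepsilon\le\varepsilon_*$ and $K=\varepsilon\Gamma_\varepsilon$. Coverage is linear in the law of $I$, and
$$\min\{1,y\}=\min_{0\le w\le1}(1-w+wy).$$
The minimax theorem therefore gives
$$\max_{\text{law of }I}\ \frac1n\sum_k\min\left\{1,\frac{\lambda_k}{K}\right\}=\min_{w\in[0,1]^V}\left[1-\bar w+\frac1{Kn}\max_{I}\sum_kw_k\,|N[k]\cap I|\right],$$
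where $\bar w=\frac1n\sum_kw_k$.

If $\bar w\le2\varepsilon$, the bracket is at least $1-2\varepsilon$. If $\bar w>2\varepsilon$, the set $U=\{k:w_k\ge\varepsilon\}$ has at least $\varepsilon n$ members. The inner maximum is then at least $\varepsilon\,\alpha_U(G)\ge Kn$, so the bracket is at least one.

Hence some random independent set makes the average on the left at least $1-2\varepsilon$. For this set, at most $4\varepsilon n$ vertices have $\lambda_k<K/2$. Apply the policy of Lemma 4, whose proof bounds each individual's risk separately, and bound the risk of these exceptional vertices by one. This gives
$$R^{\rm pes}\le5\varepsilon+\psi(\varepsilon K/2),$$
which completes (1).

*Equivalence.* Statement 2 implies statement 1 by definition, and statement 1 implies statement 4 by (4). Under statement 4, the upper bound in (1) gives $\limsup R^{\rm pes}\le5\varepsilon$ for every small $\varepsilon$, which is statement 2. Statements 2 and 3 are equivalent by Lemma 3(2). ∎

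#### A.3.1 Proof of Corollary 1

1. Fix $\varepsilon$. The normalized degrees have mean one and converge in distribution to a limit of mean one, so they are uniformly integrable. The limit is strictly positive. Hence there are $\tau>0$ and $B\ge1$ such that, far enough along the sequence:

   - at most $\varepsilon n/2$ vertices have degree below $\tau d$;
   - the degrees exceeding $Bd$ sum to at most $2\sigma nd$, where $\sigma=\varepsilon\tau/8$.

   Let $|U|\ge\varepsilon n$. Then $\sum_j|N_j\cap U|=\sum_{k\in U}|N_k|\ge4\sigma nd$. Let $W$ be the set of vertices $j$ with $|N_j|\le Bd$ and $|N_j\cap U|\ge\sigma d$. Vertices outside $W$ contribute at most $3\sigma nd$ to the sum, so $|W|\ge\sigma n/B$. Moreover,
$$\alpha_U(G)\ge\sigma d\,\alpha(G[W]).$$

   Fix $L\ge16B/\sigma$, and keep each vertex of $W$ independently with probability $L/d$. The expected number kept is $Q=|W|L/d$, and $Q\ge16$ because $n>d$. Three estimates apply.

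   - By Chebyshev's inequality, fewer than $Q/2$ vertices are kept with probability at most $1/4$.
   - The expected number of edges kept is at most $QBL/2$, so more than $2QBL$ are kept with probability at most $1/4$.
   - The expected number of triangles kept is $o(n/d)=o(Q)$, uniformly in $U$. So more than $Q/4$ are kept with probability $o(1)$.

   Take an outcome that avoids all three events, and delete one vertex from each triangle. What remains is a triangle-free induced subgraph with at least $Q/4$ vertices and average degree at most $16BL$. By Lemma 1(1), $\alpha(G[W])\ge(Q/4)f(16BL)$. Therefore
$$\liminf\Gamma_\varepsilon\ge\frac{\sigma^2}{4B}\,Lf(16BL).$$
The right side tends to infinity with $L$, so Theorem 2 applies.

2. Apply a uniformly random automorphism to a maximum independent set. This gives $\lambda_k=(d+1)\alpha(G)/n=\alpha(G)/m(G)$ for all $k$, and so $\Gamma_\varepsilon\ge\varepsilon\,\alpha(G)/m(G)$. On the other hand, $\Gamma_1=\alpha(G)/m(G)$.

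3. We have $n\Gamma_1=\max_I\sum_k|N[k]\cap I|$. This is at most $n(d+1)$. It is also at most $ns$ if no closed neighbourhood contains more than $s$ pairwise non-adjacent vertices. For unit disk graphs one can take $s=5$. ∎

### A.4 Proof of Theorem 3

Put $B=4/\rho$, $C_0=2(1+B)$ and $\gamma_1=\gamma/(2B)$. Choose $K_0$ so that any sum of independent indicators with mean at least $\gamma_1(K_0-1)$ is below $M/a$ with probability less than $\rho/2$. This is possible by the Chernoff bound, and $K_0$ depends only on $b$ and $c$.

Choose an integer $N$ with $2^{-N}\varepsilon\le\varepsilon_*$, and let $\varepsilon_\ell=2^{\ell-N}\varepsilon$. Take disjoint events $D_0,\dots,D_N$ and $F_1,\dots,F_N$ in state $h$, with
$$\mathbb P(D_\ell)=\varepsilon_\ell,\qquad\mathbb P(F_\ell)=B\varepsilon_\ell.$$
Their total probability is at most $C_0\varepsilon\le\mu(h)$, so such events exist.

Let $I$ be the given random independent set. Let $S'$ and $S$ contain each $k$ independently, with probabilities $\gamma_1p_k$ and $\gamma\varepsilon p_k$ respectively. The policy is as follows.

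| Event | Alerted set and its message | Message to all others |
|---|---|---|
| $D_\ell$ | $I$: (alert, $\ell$) | (calm, $\ell$) |
| $F_\ell$ | $S'$: (alert, $\ell-1$) | (calm, $\ell$) |
| $\theta=o$ | $S$: (alert, $N$) | (calm, $0$) |
| otherwise | $S$: (alert, $N$) | neutral |

We show by induction on $\ell$ that, in every equilibrium, (calm, $\ell$) induces no effort and (alert, $\ell$) induces effort at least $a$. The message (calm, $0$) induces no effort by Lemma 2(4).

Suppose that (calm, $\ell$) induces no effort. Individual $k$ receives (alert, $\ell$) in $D_\ell$ with probability $\varepsilon_\ell p_k$, and then all her neighbours hold (calm, $\ell$). She receives it elsewhere with probability at most $\gamma\varepsilon_\ell p_k$. Indeed, for $\ell<N$ this probability is $B\varepsilon_{\ell+1}\gamma_1p_k=\gamma\varepsilon_\ell p_k$, and for $\ell=N$ it is at most $\gamma\varepsilon p_k$. By Lemma 2(2), she exerts at least $a$.

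Now suppose that (alert, $\ell-1$) induces effort at least $a$, and let $k$ receive (calm, $\ell$). She receives this message in $F_\ell$ with probability at least $B\varepsilon_\ell/2$, and in $D_\ell$ with probability at most $\varepsilon_\ell$. So she assigns probability at most $2/B=\rho/2$ to $D_\ell$.

Conditional on $F_\ell$ and $k\notin S'$, the count $|S'\cap N_k|$ is a sum of independent indicators with mean $\gamma_1(\lambda_k-p_k)\ge\gamma_1(K_0-1)$. Also $Z_k\ge a|S'\cap N_k|$ on $F_\ell$. Hence $\mathbb P(Z_k<M\mid t_k)<\rho$, and she exerts no effort by Lemma 2(3). This completes the induction.

Outside the events $D_\ell$ and $F_\ell$, every member of $S$ exerts at least $a$. The Chernoff estimate in Lemma 4 now gives $R\le C_0\varepsilon+\psi(\varepsilon K)$. ∎

### A.5 Proof of Theorem 4

The unilateral effort $e^*(\nu)$ is continuous in the belief $\nu$. Hence some public policy with finitely many signals attains $v^*$ [3]. Use that policy with probability $1-\xi$, and disclose the state with probability $\xi>0$, using separate signals.

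Let $s$ be the resulting signal and $\nu_s$ its posterior. Let $s_0$ be the signal that discloses $o$. The finite set of posteriors does not depend on $\xi$, and $\mathbb E\,e^*(\nu_s)\ge(1-\xi)v^*$.

Call $s$ *active* if $e^*(\nu_s)>0$. Choose $a_1>0$ and $q_1\in(0,1)$ such that
$$q_1\,\mathbb E_{\nu_s}b'(a_1;\theta)>c\quad\text{for all active }s,$$
and put $\gamma_2=(1-q_1)/2$. Choose $K_1$ so that a Binomial$(K_1,\gamma_2)$ variable is below $M/a_1$ with probability less than $\rho$. Let $I$ be a $K_1$-dominating maximum independent set.

Independently of $(\theta,s)$, draw $L\in\{0,\dots,N\}$ with $\mathbb P(L=\ell)$ proportional to $2^\ell$. The messages are as follows.

- Each member of $I$ is told $(s,L)$. If $L\ge1$, this is replaced by $(s,L-1)$ with probability $\gamma_2$, independently across members.
- Each outsider is told $(s,L)$ if $s$ is active and $L\ge1$. She is told "calm" if $s=s_0$, or if $s$ is active and $L=0$. Otherwise she is told $s$.

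An outsider who is told an inactive $s$ has posterior $\nu_s$ and exerts no effort. For $N$ large, Lemma 2(4) shows that "calm" also induces no effort.

Fix an active $s$, and suppose that outsiders exert no effort when $L=\ell$. We have just shown this for $\ell=0$. A member told $(s,\ell)$ assigns probability at least $(1-\gamma_2)/(1+\gamma_2)\ge q_1$ to $L=\ell$. On that event, the state has law $\nu_s$ and her neighbours do nothing. By (2), she exerts more than $a_1$.

An outsider told $(s,\ell+1)$ has at least $K_1$ neighbours in $I$, and each of them holds $(s,\ell)$ independently with probability $\gamma_2$. By Lemma 2(3), she exerts no effort.

By induction, outsiders never exert effort. Each member of $I$ has posterior $\nu_s$, so she exerts exactly $e^*(\nu_s)$. The equilibrium is therefore unique, and $T\ge(1-\xi)\,\alpha(G)v^*$. Let $\xi\to0$. ∎

### A.6 Proof of Proposition 1

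1. After a public signal with posterior $\nu$, the profile $x_k\equiv e^*(\nu)/(d+1)$ is an equilibrium. It gives everyone protection $e^*(\nu)\le\bar e$.

   On $K_{d,d}$, consider any equilibrium after the signal. If nobody works, all protections are zero. If someone on one side works, the total effort of the other side is below $e^*(\nu)$. Then everyone on the first side raises her protection to exactly $e^*(\nu)$. In both cases, at least half of the population has protection at most $\bar e$.

2. Restrict the policy to $d+1$ individuals, and let them play on the complete graph $K_{d+1}$. The messages are exchangeable, so Brouwer's theorem gives an equilibrium in which all of them use the same strategy.

   Let everyone in $G$ use this strategy. By anonymity, the joint law of the state, an individual's message and her $d$ neighbours' messages is the same as on $K_{d+1}$. So the profile is an equilibrium on $G$, with the same risk. Since $\Gamma_1(K_{d+1})=1$, inequality (4) gives $R\ge\frac12r(2M/\rho)$.

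3. Let $\underline e>0$ be the smallest unilateral effort over all states, and let $d\ge\bar e/\underline e$. Fix any policy. Let each individual on one side exert the unilateral effort for her own posterior, which lies in $[\underline e,\bar e]$. Let the other side do nothing.

   The first side is playing best responses. Everyone on the second side has $Z_k\ge d\,\underline e\ge\bar e$, so (2) holds for them too. In this equilibrium, half of the population has protection at most $\bar e$. ∎
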